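\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Add}{\mathsf{Add}}

\title{Hubs determine the value of edge embeddings\\ in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks that update edge embeddings are known to be much shallower than node-based networks on a few specially chosen graphs. We determine when this advantage is forced by the degrees alone. On \emph{every} sparse graph with $n$ vertices and maximum degree $\Delta$, a single layer of one-bit edge embeddings can compute a function that takes $\Delta/2^{O(\sqrt{\log n})}$ layers of constant-size node embeddings. The loss $2^{\Theta(\sqrt{\log n})}$ is necessary. In particular, there are graphs with hubs of degree $2^{\Theta(\sqrt{\log n})}$ on which edge embeddings save only constant factors. For arbitrary graph families, edge embeddings give a polynomial advantage if and only if the maximum degree is polynomial. We also show that the largest possible cost of an edge layer on sparse graphs is $\Theta(\Delta^2)$ node layers. Finally, we settle for constant-depth edge networks a question of Rohatgi et al.\ about super-polynomial separations. Simulating $B$-bit edge embeddings can take exponential depth with $2B-1$ bits per node, and always takes polynomial depth with $2B+1$ bits per node.
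\end{abstract}

\section{Introduction}

A designer of a graph neural network (GNN) has to decide where the network keeps its state. The usual choice is one embedding per vertex. The alternative is one embedding per edge. A layer then takes one of the two forms
\[
h_v\leftarrow f\bigl(h_u: u=v \text{ or } u \text{ is adjacent to } v\bigr),
\qquad
h_e\leftarrow f\bigl(h_{e'}: e' \text{ shares a vertex with } e\bigr).
\]
Edge embeddings appear in models for molecules, physical systems and community detection \citep{gilmer,battaglia,chen}. They are also expensive, so one would like to know from the graph whether they can be worth the cost.

\citet{rohatgi} introduced a model in which this question can be studied. A layer is a round of local computation, and an embedding is a state of $B$ bits. They found a sparse graph on $n$ vertices on which $O(1)$ edge rounds do the work of $\Omega(\sqrt n)$ node rounds, and they proved an $\Omega(n)$ separation on the complete graph. They also showed that node protocols catch up when given a factor $O(\Delta)$ more memory, where $\Delta$ is the maximum degree. Their theorems and experiments both suggest that the advantage comes from \emph{hubs}, that is, vertices of high degree.

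Their results show that hubs are necessary for a large advantage, but not that they are sufficient. In their sparse examples the hub is a cut vertex, and the lower bounds count the bits that pass through it. In most graphs the neighbors of a hub are joined by many other routes, and a node-based network can use these to bypass the hub. We ask whether the rest of the graph can make up for a hub, and how much depth the removal of edge embeddings can cost. Our answers are as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Topology.} The rest of the graph can make up for hubs of degree up to $2^{\Theta(\sqrt{\log n})}$, and for no larger ones. On every sparse graph, an edge layer is worth at least $\Delta/2^{O(\sqrt{\log n})}$ and at most $O(\Delta^2)$ node layers of sufficiently large constant width. Both bounds are attained.
\item \emph{Memory.} The cost in depth of removing edge embeddings falls from exponential to polynomial at the point where node embeddings are twice as wide as the edge embeddings they replace.
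\end{itemize}

\section{Overview of results}

\subsection{Which graphs benefit from edge embeddings}

Call a graph \emph{sparse} if all its subgraphs have average degree $O(1)$. Trees, planar graphs and preferential attachment graphs are sparse. By an \emph{edge layer} we mean a single update of one-bit edge embeddings that initially hold the input, followed by a readout at each vertex.

\begin{theorem*}[Informal]
Let $G$ be any connected graph with $n$ vertices and maximum degree $\Delta$, and fix a constant amount of memory per node.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item If $G$ is sparse, some edge layer on $G$ takes $\Delta/2^{O(\sqrt{\log n})}$ node rounds to simulate. Without sparsity, some edge layer takes $\sqrt\Delta/2^{O(\sqrt{\log n})}$ rounds.
\item For every $3\le\Delta\le n^{0.99}$ there is a sparse graph with at most $n$ vertices and maximum degree $\Delta$ on which every edge protocol can be simulated with a constant factor more memory and a factor $O(1)+\Delta/2^{\Omega(\sqrt{\log n})}$ more rounds.
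\end{itemize}
\end{theorem*}

The formal statement is Theorem~\ref{thm:main}. It covers all memory sizes $B$. For $B=n^{o(1)}$ the lower bound on sparse graphs is still $\Delta/n^{o(1)}$. If predictions are made on edges, as in link prediction, this bound holds on all graphs (Corollary~\ref{cor:edge}). It also follows that a family of graphs admits a polynomial advantage for edge embeddings exactly when it has hubs of polynomial degree (Corollary~\ref{cor:dichotomy}).

The proof uses no small cut, since $G$ need not have one. It rests on the fact that a vertex of low degree has too few possible update rules to take over the work done on the edges of a hub. That work can only be passed to other hubs of somewhat smaller degree, and many of them are needed. These hubs have edges of their own, which must be simulated too. Iterating, a fast simulation requires more hubs than the graph can hold. The matching upper bound builds exactly this hierarchy of hubs.

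\subsection{How large the benefit can be}

With unlimited private memory and one broadcast bit per round, vertices can evaluate any edge layer in $O(\Delta)$ rounds by announcing their inputs. Hence an argument that only counts communication cannot prove a larger gap. The true gap can be larger.

\begin{theorem*}[Informal]
On sparse graphs, $O(\Delta^2)$ constant-memory node rounds suffice per edge round, and on some trees $\Omega(\Delta^2)$ are necessary. On some graphs with $n$ vertices, a single edge layer requires $\Omega(n^2/B^4)$ node rounds for every memory size $B$.
\end{theorem*}

The formal statement is Theorem~\ref{thm:quadratic}.

\paragraph{Super-polynomial separations.} \citet[Appendix C]{rohatgi} ask whether constant node memory can lead to a super-polynomial separation. For constant-round edge protocols, the answer depends on how the two memory sizes compare.

\begin{theorem*}[Informal]
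Fix $B$ and a number $T\ge3$ of edge rounds. Over graphs with $n$ vertices, the worst-case node depth needed to simulate $B$-bit edge protocols is exponential in $n$ with $2B-1$ bits per node, subexponential with $2B$ bits, and polynomial with $2B+1$ bits.
\end{theorem*}

The formal statement is Theorem~\ref{thm:threshold}. Its lower bound is a short counting argument. Its upper bounds use catalytic computation, because the arguments of a single edge update can fill almost all the memory in the network.

\section{Related Works}

\paragraph{Edge versus node embeddings:} The closest work is \citet{rohatgi}, whose models we use. To our knowledge, their bounds of $\Omega(\sqrt n)$ and $\Omega(n)$ on depth times memory are the strongest published separations between these models, and each concerns one family of graphs. Their hard tasks are explicit and include MAP inference. Ours are obtained by counting; Remark~\ref{rem:explicit} explains why.

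\paragraph{Bottlenecks in GNNs:} \citet{loukas} derives lower bounds on depth times width from distributed computing. Work on over-squashing studies the capacity of narrow cuts \citep{alon}, including cuts formed by virtual nodes \citep{marcoccia}. These arguments bound the information crossing a cut of a given graph. The Weisfeiler--Leman approach \citep{xu} concerns symmetry and places no bound on memory.

\paragraph{Distributed computing and counting arguments:} \citet{benbasat} prove round--memory tradeoffs in a version of CONGEST in which a vertex typically has at least $\Delta$ words of memory. They use the neighbors of a maximum-degree vertex as storage, as we do in Section~\ref{sec:threshold}. Counting protocols in the manner of \citet{shannon} gives lower bounds in the congested clique \citep{drucker,korhonen}. Our Lemma~\ref{lem:cascade} counts the rules of some vertices and the transcripts of the others, in the spirit of the common-bits model arising from \citet{valiant}. The proof of Theorem~\ref{thm:quadratic} fixes a popular transcript, as in the richness method of \citet{miltersen}.

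\paragraph{Catalytic computation:} Computing with memory that is already full was formalized by \citet{buhrman}. Lemma~\ref{lem:catalytic} is the tree evaluation procedure of \citet{cookmertz}, in the interpolation form of \citet{goldreich}, with the known refinement of packing several bits into a field element. We claim no novelty for that lemma, and prove it because we need its exact space usage.

\section{Setup}

\paragraph{Notation.} Throughout, $G=(V,E)$ is a simple connected graph with $n\ge3$ vertices, $m$ edges and maximum degree $\Delta$. Logarithms are in base two. We write $N[v]$ for the set consisting of $v$ and its neighbors, $M(v)$ for the set of edges at $v$, and $M(\{u,v\}):=M(u)\cup M(v)$. The \emph{sparsity} $\alpha=\alpha(G)$ is the least possible maximum out-degree of an orientation of $G$. By a theorem of \citet{hakimi},
\begin{equation}\label{eq:hakimi}
\alpha=\max_H\bigl\lceil |E(H)|/|V(H)|\bigr\rceil,
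\end{equation}
where $H$ ranges over the nonempty subgraphs. Trees have $\alpha=1$ and planar graphs have $\alpha\le3$.

\paragraph{The two models.} A task is a function $g:\bits^E\to\bits^V$. The next two definitions are those of \citet{rohatgi}, for binary inputs. As in their constructions, there are no inputs or processors on self-loops.

\begin{definition}[Node protocol]
A node protocol with $T$ rounds and $B$ bits assigns to each vertex $v$, on input $I\in\bits^E$, states $P_t(v)\in\bits^B$ given by $P_0(v)=0$ and
\[P_t(v)=f_{t,v}\bigl((P_{t-1}(u))_{u\in N[v]},\,(I(e))_{e\in M(v)}\bigr),\qquad 1\le t\le T.\]
The rules $f_{t,v}$ are arbitrary functions. The output at $v$ is the first bit of $P_T(v)$. The \emph{transcript} of a set $K\subseteq V$ is the list of the states of its vertices in rounds $1,\dots,T$. It has $TB|K|$ bits.
\end{definition}

\begin{definition}[Edge protocol]
An edge protocol with $T$ rounds and $B$ bits assigns to each edge $e$ states $P_t(e)\in\bits^B$ given by $P_0(e)=0$ and
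\[P_t(e)=f_{t,e}\bigl((P_{t-1}(e'))_{e'\in M(e)},\,I(e)\bigr),\qquad 1\le t\le T.\]
The output at $v$ is a readout $\tilde f_v((P_T(e))_{e\in M(v)})\in\bits$. Rules and readouts are arbitrary functions.
\end{definition}

One protocol \emph{simulates} another if they compute the same task. A protocol can always be padded with idle rounds and unused bits. We will use that a node rule at $v$ reads
\begin{equation}\label{eq:view}
B(\deg v+1)+\deg v\le 3B\deg v
\end{equation}
bits.

\begin{definition}[The gap of a graph]
An \emph{edge layer} is an edge protocol with two rounds and one bit whose first round is $P_1(e)=I(e)$. Let $\gap_B(G)$ be the least $T\ge1$ such that every edge layer on $G$ is simulated by a node protocol with $T$ rounds and $B$ bits, or $\infty$ if there is no such $T$.
\end{definition}

\begin{remark}[Symmetry]
Our lower bounds hold for all node protocols, and so for symmetric ones. Suppose that each input is accompanied by a fixed identifier of its edge, which is of no use to an unrestricted node protocol. Then any edge protocol can be made symmetric with $O(\log n)$ more bits: states carry their identifiers, and a shared rule looks up the function to apply. Our node simulations are not symmetric.
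\end{remark}

\section{Depth separation on every graph with a large hub}\label{sec:main}

Define the \emph{discounted degree} of $G$ at memory $B$ to be
\[\rho_B(G):=\Delta\cdot 2^{-\sqrt{2\log(12B)\,\log(2m/\Delta)}}.\]
Since $2m/\Delta\le n$, it is at least $\Delta/2^{O(\sqrt{\log n})}$ for constant $B$, and at least $\Delta/n^{o(1)}$ for $B=n^{o(1)}$.

\begin{theorem}[Main, the gap forced by a hub]\label{thm:main}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item For every graph $G$ and every $B\ge1$ with $\rho_B(G)>4\log n$,
\[\gap_B(G)\ \ge\ \max\left\{\frac{\rho_B(G)}{72\,\alpha B^2},\ \frac{\sqrt{\rho_B(G)}}{44\,B^{3/2}}\right\}.\]
\item For all integers $\Delta\ge3$, $n\ge2\Delta$ and $\beta\ge4$, there is a graph with at most $n$ vertices, maximum degree $\Delta$ and $\alpha\le2$ with the following property. Every edge protocol with $T$ rounds and $B$ bits is simulated by a node protocol with $O(\beta B)$ bits and
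\[O(T)\cdot\Bigl(1+\Delta\cdot2^{-\sqrt{2\log(\beta/2)\,\log(n/(2\Delta))}}\Bigr)\]
rounds. The hidden constants are absolute.
\end{enumerate}
\end{theorem}

When the memory is large, the exponents in the two parts agree in their leading constant as well. We describe the ingredients of each part and then combine them. Two routine proofs are deferred to Appendix~\ref{app:main}.

\paragraph{Lower bound for node protocols:} For real $D>0$, let $\nu(D)$ be the number of vertices of degree at least $D$. The main lemma says that a small gap forces $\nu$ to grow quickly as $D$ decreases.

\begin{lemma}\label{lem:cascade}
If $\gap_B(G)\le T$, then for every real $D\ge4\log n$,
\[\nu\Bigl(\frac{D}{12B}\Bigr)\ \ge\ \frac{D}{6\alpha TB}\,\nu(D).\]
\end{lemma}

\begin{proof}
Let $H$ be the set of vertices of degree at least $D$, and let $K\supseteq H$ be the set of vertices of degree at least $D/(12B)$. The statement is trivial if $H=\emptyset$ or $D<2\alpha$, so assume otherwise.

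Orient $G$ with out-degrees at most $\alpha$ and put $d=\lceil D/2\rceil$. Each $v\in H$ has at least $D-\alpha\ge D/2$ incoming edges. Choose an ordered list $E_v$ of $d$ of them. These lists are disjoint. Let $U$ be the set of tails of the chosen edges. Each vertex is the tail of at most $\alpha$ edges, so
\begin{equation}\label{eq:U}
|U|\ge |H|D/(2\alpha).
\end{equation}
Let $S=U\setminus K$. For each $u\in S$, fix one chosen edge $e_u$ with tail $u$. For $x\in\bits^d$, let $I_x$ be the input that equals $x$ on every list $E_v$ and is zero elsewhere.

Take any tuple $\varphi=(\varphi_u)_{u\in S}$ of functions $\bits^d\to\bits$. Consider the edge layer in which $e_u$ applies $\varphi_u$ to the inputs on the list containing $e_u$, and $u$ outputs the state of $e_u$. On input $I_x$, each $u\in S$ outputs $\varphi_u(x)$. Choose a node protocol with $T$ rounds and $B$ bits that simulates this layer, and record
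\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the truth tables of all rules at vertices outside $K$;
\item for each $x\in\bits^d$, the transcript of $K$ on input $I_x$.
\end{enumerate}
From this record one can recompute, round by round, the state of every vertex outside $K$ on every input $I_x$. Since $S\cap K=\emptyset$, the record determines $\varphi$.

By \eqref{eq:view}, a rule outside $K$ reads fewer than $D/4\le d/2$ bits. Also $n\le 2^{D/4}\le2^{d/2}$. So (i) takes at most $nTB\,2^{d/2}\le TB\,2^d$ bits, and (ii) takes $TB|K|\,2^d$ bits. There are $2^{|S|2^d}$ tuples $\varphi$, and therefore $|S|\le TB(1+|K|)$. It follows that $|U|\le|S|+|K|\le3TB|K|$. Together with \eqref{eq:U}, this proves the lemma.
\end{proof}

Lemma~\ref{lem:cascade} weakens as $\alpha$ grows, but a dense subgraph forces a gap by itself. The next lemma extends the bound for complete graphs in \citet[Appendix C]{rohatgi} to all graphs.

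\begin{lemma}\label{lem:dense}
If $\gap_B(G)\le T$, then $\alpha\le26\,TB$.
\end{lemma}

\paragraph{Upper bound for node protocols:} We give each hub a team of smaller hubs that evaluate its edge updates. Fix integers $\beta\ge4$ and $R\ge2$. For each positive integer $D$, define a graph $\Gamma(D)$ as follows. Start with a star whose \emph{center} is adjacent to $D$ \emph{ports}. If $D\le\beta R$, stop and call the graph \emph{terminal}. Otherwise, put
\[r=\lceil D/\beta\rceil,\qquad h=\lceil r/R\rceil=\lceil D/(\beta R)\rceil,\]
and split the ports into $r$ groups of size at most $\beta$. Add $r$ disjoint copies of $\Gamma(\beta+h)$, called \emph{relays}, and $h$ disjoint copies of $\Gamma(r)$, called \emph{helpers}. By the ports of a copy we mean the neighbors of its center. Add the following edges:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item for each $i\le r$, a matching from group $i$ into the first $\beta$ ports of relay $i$;
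\item for each $i\le r$ and $j\le h$, an edge from port $\beta+j$ of relay $i$ to port $i$ of helper $j$.
\end{itemize}
We have $r\le2D/\beta$. If $h\le\beta$, then $\beta+h\le\beta R$. If $h>\beta$, then $\beta+h<2h\le4D/(\beta R)\le2D/\beta$. Hence
\begin{equation}\label{eq:shrink}
\text{every relay or helper is terminal or has at most $2D/\beta\le D/2$ ports,}
\end{equation}
and the recursion ends.

In the finished graph, every vertex is a center or a port of exactly one copy. A center is adjacent only to its ports. A port is adjacent to its center and to at most two other ports, one from the construction of its own copy and one from that of the parent copy. So $\Gamma(D)$ is connected and has maximum degree $D$ when $D\ge3$. The ports induce paths and cycles. Orienting these consistently, and orienting all other edges toward the centers, shows that $\alpha\le2$.

\begin{claim}\label{claim:sim}
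On $\Gamma(D)$, every edge protocol with $T$ rounds and $B$ bits is simulated by a node protocol with $O(RT)$ rounds and $O(\beta B)$ bits.
\end{claim}

\begin{proof}
Each port keeps a \emph{record}, consisting of the current states of its at most three edges and the input on the edge to its center. One round initializes the records. We show how to advance all of them by one edge round in $R+O(1)$ node rounds. New states are held in separate fields until all have been computed.

For an edge between two ports, each endpoint sees both records and the input, and computes the new state directly. The new states of the edges at a center are functions of the records of its ports. In a terminal copy, the center sees these records. It writes the new states into its own memory, $\beta$ per round, and each port copies its own new state. This takes $R+O(1)$ rounds.

In a non-terminal copy, the records of group $i$ are copied to the matched ports of relay $i$, then to the center of that relay, then to its last $h$ ports, and then to port $i$ of every helper. After these four rounds, the center of each helper sees the records of all groups. Assign at most $R$ groups to each helper. In each of the next $R$ rounds, a helper's center computes the new states for one of its groups. The result for group $i$ is picked up by port $i$ of that helper. Four more rounds return all results along the routes by which the records came.

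All copies, at all levels of the recursion, do this simultaneously. A vertex takes part only in the procedures of its own copy and of the parent copy, and uses separate fields of $O(\beta B)$ bits for the two. After $T$ repetitions, every vertex sees the final states of its edges and applies its readout.
\end{proof}

\begin{claim}\label{claim:size}
Let $b=\log(\beta/2)$ and $c=\max\{0,\log(5D/(2R))\}$. Then $\Gamma(D)$ has at most $2D\cdot2^{c^2/(2b)}$ vertices.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For Part 1, let $T=\gap_B(G)$, which we may assume is finite. Put
\[Q=\max\{72\alpha TB^2,\ 4\log n\},\qquad D_i=\Delta/(12B)^i,\qquad w_i=D_i\,\nu(D_i).\]
Then $w_0\ge\Delta$, and $w_i\le2m$ for all $i$ because the degrees sum to $2m$. Whenever $D_i\ge Q$, Lemma~\ref{lem:cascade} gives
\[w_{i+1}\ \ge\ \frac{D_i}{12B}\cdot\frac{D_i}{6\alpha TB}\,\nu(D_i)\ \ge\ w_i\cdot\frac{D_i}{Q}.\]
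Let $a=\log(\Delta/Q)$ and $b=\log(12B)$. If $a\ge0$, multiplying these inequalities yields
\[\log\frac{2m}{\Delta}\ \ge\ \sum_{i=0}^{\lfloor a/b\rfloor}(a-ib)\ \ge\ \int_0^{a/b}(a-sb)\,ds\ =\ \frac{a^2}{2b}.\]
So $a\le\sqrt{2b\log(2m/\Delta)}$, which also holds if $a<0$. Equivalently, for every $G$ and $B$,
\begin{equation}\label{eq:master}
\rho_B(G)\le\max\{72\alpha TB^2,\ 4\log n\}.
\end{equation}
If $\rho_B(G)>4\log n$, this is the first bound. Lemma~\ref{lem:dense} then gives $\rho_B(G)\le1872\,T^2B^3\le 44^2\,T^2B^3$, which is the second.

For Part 2, put $b=\log(\beta/2)$ and $s=\sqrt{2b\log(n/(2\Delta))}$, and take $\Gamma(\Delta)$ with $R=1+\lceil3\Delta2^{-s}\rceil$. Then $c\le s$ in Claim~\ref{claim:size}, so the graph has at most $n$ vertices. Claim~\ref{claim:sim} gives the simulation.
\end{proof}

To measure depth and memory together, let $W(G)$ be the least positive integer $W$ with $\gap_W(G)\le W$. Thus $W(G)$ rounds and $W(G)$ bits suffice for every edge layer, and some edge layer needs at least $W(G)$ of one or the other. The following two corollaries are proved in Appendix~\ref{app:main}.

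\begin{corollary}\label{cor:dichotomy}
There is an absolute constant $c>0$ such that every graph satisfies
\[\tfrac12\cdot2^{c\log^2\Delta/\log n}\ \le\ W(G)\ \le\ O(\Delta).\]
For all $\Delta\ge3$ and $n\ge2\Delta$, some graph with maximum degree $\Delta$ and at most $n$ vertices has $W(G)\le2^{O(1+\log^2\Delta/\log n)}$. Consequently, along any family of graphs:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $W(G)=n^{\Omega(1)}$ if and only if $\Delta=n^{\Omega(1)}$;
\item $W(G)\to\infty$ if $\Delta=2^{\omega(\sqrt{\log n})}$, whereas $W(G)$ can stay bounded if $\Delta=2^{\Theta(\sqrt{\log n})}$.
\end{itemize}
\end{corollary}

A node-based GNN makes a prediction for an edge by decoding the embeddings of its endpoints. Say that a node protocol $P$ with $T$ rounds \emph{reproduces} an edge layer if the final state of each edge $e=\{u,v\}$ is a function of $P_T(u)$, $P_T(v)$ and $I(e)$. In this setting no sparsity assumption is needed.

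\begin{corollary}\label{cor:edge}
Let $G$ be any graph with $\rho_B(G)>4\log n$. If every edge layer on $G$ is reproduced by a node protocol with $T$ rounds and $B$ bits, then $T+1\ge\rho_B(G)/(360B^3)$.
\end{corollary}

\begin{remark}[Why the tasks are not explicit]\label{rem:explicit}
Suppose $F:\bits^\Delta\to\bits^\Delta$ has a circuit of size $s$ and depth $h$, with fan-in and fan-out at most two. Wire this circuit to the leaves of a star. The result is a sparse graph with $O(s+\Delta)$ vertices, on which a constant-memory node protocol applies $F$ to the inputs at the hub in $O(h)$ rounds. So a map that stays polynomially hard in every sparse graph of polynomial size containing the star has no circuits of polynomial size and polylogarithmic depth. Proving this for an explicit map is a long-standing open problem.
\end{remark}

\section{Depth separation beyond communication bottlenecks}\label{sec:quadratic}

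Theorem~\ref{thm:main} finds the smallest gap that a sparse graph of degree $\Delta$ can have. We now find the largest.

\begin{theorem}\label{thm:quadratic}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item On every graph, every edge protocol with $T$ rounds and $B$ bits is simulated by a node protocol with $O(\Delta^2T)$ rounds and $(4\alpha+1)B$ bits.
\item Let $p\ge2^{12}$ be a power of two. There is a tree with $p\le\Delta\le2p$, and an edge layer on it, such that every node protocol that simulates the layer with $T$ rounds and $B$ bits has $T>p^2/(16B)^4$. The same bound holds for an edge layer on a graph with at most $2p$ vertices.
\end{enumerate}
\end{theorem}

In particular, these trees have $\gap_B=\Theta(\Delta^2)$ for every constant $B\ge5$. On the second graph, $O(1)$ rounds suffice with $O(n)$ bits \citep[Proposition 3]{rohatgi}, but $\Omega(n^2)$ rounds are needed with $O(1)$ bits. So the product of depth and memory does not determine the power of a node protocol.

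Part 1 is proved in Appendix~\ref{app:quadratic}. For Part 2, we attach branches to a hub and give each branch a task that only the hub has enough neighbors to evaluate. In any one round, the hub sees far less than the input of a single branch. We show that its transcript must then be nearly as long as the inputs of all the branches together.

\paragraph{The construction.} For each integer $j\ge0$ with $4^j\le p/64$, put
\[B_j=2^j,\qquad d_j=\frac{p}{16B_j},\qquad k_j=\frac{d_j}{4B_j},\qquad T_j=2k_j^2=\frac{p^2}{2^{11}B_j^4}.\]
These are positive integers, and $d_j\ge\sqrt p/2\ge32$. The graph has a hub $z$ with $p$ pendant edges, and one \emph{block} $C_j$ for each $j$. The block has $k_j$ \emph{branch} vertices, each adjacent to $z$ and to $d_j$ \emph{outer} vertices of the block. In the tree, each branch vertex has its own outer vertices. In the second graph, all branch vertices of $C_j$ share the same $d_j$ outer vertices. We have $\sum_jk_j\le p/48$ and $\sum_jd_j\le p/8$, which gives the stated bounds on degree and size. The argument below applies to both graphs.

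Let $x\in\bits^p$ be the input on the pendant edges of $z$. For the $i$th branch vertex of $C_j$, let $y_{j,i}\in\bits^{d_j}$ be the input on its edges to outer vertices. The edge joining this branch vertex to $z$ computes $\varphi_{j,i}(x,y_{j,i})$, and the branch vertex outputs this bit. The $\varphi_{j,i}$ are independent, uniformly random Boolean functions. All other outputs are zero.

\paragraph{Certificates.} Fix $j$ and drop it from the notation, so that
\[kB=d/4,\qquad TB=kd/2.\]
Set all inputs to zero except $x$ and $y=(y_1,\dots,y_k)$. Let $\Lambda$ be a choice of $B$-bit node rules for the vertices of $C$ in rounds $1,\dots,T$. Given $\Pi=(\Pi_1,\dots,\Pi_T)\in(\bits^B)^T$ and $\Pi_0=0$, we can run $\Lambda$ on $y$ while pretending that the hub's state after round $t$ is $\Pi_t$. Let $\sigma_t(y)\in\bits^{kB}$ be the resulting states of the branch vertices after round $t$. These do not depend on $x$.

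A \emph{certificate} consists of such a $\Pi$ and sets $Z_1,\dots,Z_T\subseteq\bits^{kB}$. It defines the set
\[A=\{y:\ \sigma_{t-1}(y)\in Z_t\text{ for all }1\le t\le T\}.\]
Call a tuple $\psi=(\psi_1,\dots,\psi_k)$ of functions $\bits^d\to\bits$ \emph{$\Lambda$-easy} if some certificate has $|A|\ge2^{kd/2}$ and, for all $y\in A$ and $i\le k$, the first bit of branch $i$ in $\sigma_T(y)$ equals $\psi_i(y_i)$.

\begin{claim}\label{claim:easy}
If a node protocol with $T$ rounds and $B$ bits simulates the layer and uses the rules $\Lambda$ on $C$, then $(\varphi_i(x,\cdot))_{i\le k}$ is $\Lambda$-easy for every $x$.
\end{claim}

\begin{proof}
Fix $x$. Some transcript $\Pi$ of the hub occurs for at least $2^{kd-TB}=2^{kd/2}$ values of $y$. Run the vertices outside $C\cup\{z\}$ while pretending that the hub follows $\Pi$. They have no neighbors in $C$, so their states do not depend on $y$. This fixes every argument of the hub's rule in round $t$ except the states of the $k$ branch vertices. Let $Z_t$ be the set of values of those states for which the rule returns $\Pi_t$.

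By induction on $t$, the true transcript of the hub on $(x,y)$ is $\Pi$ if and only if $y\in A$. Hence $|A|\ge2^{kd/2}$. For $y\in A$ the states $\sigma_T(y)$ are the true final states, so they contain the correct outputs.
\end{proof}

\begin{claim}\label{claim:few}
For every $\Lambda$, at most half of all tuples $\psi$ are $\Lambda$-easy.
\end{claim}

\begin{proof}
Fix a certificate with $|A|\ge2^{kd/2}$. Since $A$ lies in the product of its $k$ projections, some coordinate $y_i$ takes at least $2^{d/2}$ values on $A$. The certificate prescribes $\psi_i$ at each of these values. It therefore works for a uniformly random $\psi$ with probability at most $2^{-2^{d/2}}$. Since $T\le TB\le d^2/8$ and $d\ge32$, the logarithm of the number of certificates is
\[TB+T2^{kB}\le\frac{d^2}{8}\bigl(1+2^{d/4}\bigr)\le2^{d/2}-1.\]
A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}, Part 2]
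Vertices of $C$ have degree at most $d+1$, so by \eqref{eq:view} their rules read at most $6Bd\le p/2$ bits. Also $|C|\le p^2$ and $TB\le p^2$. Hence there are at most $2^{p^42^{p/2}}$ choices of $\Lambda$. The $2^p$ tuples $(\varphi_i(x,\cdot))_{i\le k}$ are independent and uniform. By Claims~\ref{claim:easy} and~\ref{claim:few}, the layer can be simulated with $T_j$ rounds and $B_j$ bits with probability at most $2^{p^42^{p/2}-2^p}<1/p$. There are fewer than $p$ blocks, so we can fix the functions so that no such simulation exists for any $j$.

Now consider a simulation with arbitrary $T$ and $B$, and let $j=\lceil\log B\rceil$, so that $B\le2^j<2B$. If $4^j\le p/64$, then padding shows that $T>T_j>p^2/(16B)^4$. Otherwise $p<256B^2$, and $p^2/(16B)^4<1\le T$.
\end{proof}

\section{A sharp memory threshold for exponential separation}\label{sec:threshold}

The simulation in Theorem~\ref{thm:quadratic} has room to store every edge state. With less memory, edge states must be recomputed when they are needed. We now determine how much memory keeps the depth polynomial on all graphs.

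\begin{theorem}\label{thm:threshold}
Fix $B\ge1$. The hidden constants below depend only on $B$.
\begin{enumerate}[leftmargin=*]
\item On arbitrarily large trees, there is an edge protocol with three rounds and $B$ bits whose simulation by a node protocol with $2B-1$ bits requires $2^{\Omega(n)}$ rounds.
\item On every graph, every edge protocol with $T$ rounds and $B$ bits is simulated by a node protocol with $2B$ bits and $n^2\,2^{O(T\sqrt{\Delta\log\Delta})}$ rounds.
\item With $2B+1$ bits, $n^2\Delta^{O(T)}$ rounds suffice.
\end{enumerate}
\end{theorem}

The factor two arises because an edge sees the neighborhoods of two vertices. The difficulty lies in the upper bounds. On the complete graph, with $2B+1$ bits per vertex, the network can hold the arguments of one edge update but not of two. Yet each argument is itself the result of an edge update. So the same memory must serve all levels of the recursion at once.

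Consider a \emph{workspace} of bits. An \emph{instruction} adds to one workspace bit, modulo two, either an input bit $I(e)$ or an arbitrary function of the other workspace bits. A \emph{program} is a fixed sequence of instructions. The following form of the algorithm of \citet{cookmertz} is proved in Appendix~\ref{app:threshold}.

\begin{lemma}\label{lem:catalytic}
Let $r\ge2$ and $b,F,h\ge1$ be integers, and let $k=b+\lceil\log r\rceil$. Let $\gamma(I)$ be computed by a circuit of depth $h$ in which every gate is an arbitrary Boolean function of at most $rb$ bits or a parity of at most $F$ bits. Then there is a program of length $(2^kF)^{O(h)}$ on a workspace of $(r+1)k$ bits that adds $\gamma(I)$ to one designated bit and restores all the others, whatever the initial contents.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For Part 1, take adjacent vertices $z$ and $z'$. Give each of them $d$ further neighbors, and give each of these neighbors $B$ pendant edges. Then $n=2+2d(B+1)$. In round one, the pendant edges copy their inputs. In round two, each edge from $z$ or $z'$ to a further neighbor collects the $B$ pendant inputs at that neighbor. In round three, the edge $\{z,z'\}$ applies an arbitrary Boolean function to all $2dB$ pendant inputs, and $z$ outputs the result.

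Fix all other inputs to zero. For large $d$, every rule of a node protocol with $2B-1$ bits then reads at most $(d+2)(2B-1)\le2dB-d+4B$ unfixed bits. So a protocol with $T'$ rounds is described, on these inputs, by at most $2BnT'\,2^{2dB-d+4B}$ bits. To obtain all $2^{2^{2dB}}$ functions we need $T'\ge2^{d-4B}/(2Bn)=2^{\Omega(n)}$.

For Parts 2 and 3, we first show that a node protocol with $B'$ bits can run any program on at most $(\Delta+1)B'$ bits, at a cost of $O(n)$ rounds per instruction. Place the workspace in the memory of $N[z]$, where $z$ has degree $\Delta$. Two memory bits at equal or adjacent vertices can be exchanged in one round. By exchanging along a path and back, any two memory bits can be exchanged in $O(n)$ rounds with no net effect on the others. To add $I(e)$ to a bit, exchange it with a bit at an endpoint of $e$, update it there, and exchange back. To add a function of the other workspace bits, do the same with a bit at $z$. The whole workspace is then still in $N[z]$, so $z$ can perform the update.

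Unrolling the edge protocol gives, for each $v$, a circuit for the output $g(I)_v$ of depth $T+1$ and fan-in at most $(2\Delta-1)B+1\le L:=2B\Delta$. We treat the vertices $v$ one at a time. Exchange the first bit of $v$ with the designated bit, run the program of Lemma~\ref{lem:catalytic} for $g(I)_v$, and exchange back. The net effect is to add $g(I)_v$ to the first bit of $v$. Earlier outputs are preserved even if they lie in the workspace. Since memory starts at zero, this simulates the edge protocol in $n^2(2^kF)^{O(h)}$ rounds. It remains to choose the parameters of the lemma.

If $\Delta$ is below a constant depending on $B$, replace each gate by a constant-size circuit of fan-in two, and take $r=2$ and $b=F=1$. The workspace has $6\le2B(\Delta+1)$ bits and the programs have length $2^{O(T)}$, as required. From now on assume that $\Delta$ is large, and put $\ell=\lceil\log L\rceil$.

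For Part 3, take $b=4B\ell$, $r=\lceil L/b\rceil$ and $F=1$. Then $k\le b+\ell$, so $2^k=\Delta^{O(1)}$ and
\[(r+1)k\le(L+2b)\Bigl(1+\frac1{4B}\Bigr)=2B\Delta+\frac\Delta2+O(\log\Delta)\le(2B+1)(\Delta+1).\]

For Part 2, take $b=\lceil\sqrt{L\ell}\,\rceil$ and $r=\lfloor L/(b+\ell)\rfloor-1$. Then $(r+1)k\le L\le2B(\Delta+1)$, and
\[rb\ \ge\ L-\frac{L\ell}{b+\ell}-2b\ \ge\ L-3b.\]
Pad each gate $f$ to $L$ arguments, and split them as $(u,w)$, where $u$ has $3b+1$ bits. Replace the gate using the identity
\[f(u,w)=\bigoplus_{a\in\bits^{3b+1}}\mathbf 1[u=a]\cdot f(a,w).\]
Each indicator is a gate of fan-in $3b+1\le rb$. Each summand is a gate that reads one indicator and $w$, so its fan-in is $L-3b\le rb$. The lemma applies with $F=2^{3b+1}$ and $h=3(T+1)$, and $2^kF=2^{O(\sqrt{\Delta\log\Delta})}$.
\end{proof}

\section{Conclusions and future work}

In the memory-constrained model, a hub of degree $2^{\omega(\sqrt{\log n})}$ gives edge embeddings an unbounded advantage however the rest of the graph is wired, and no smaller degree guarantees this. On sparse graphs, the depth saved per edge layer ranges from $\Delta/2^{\Theta(\sqrt{\log n})}$ to $\Theta(\Delta^2)$.

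These results concern exact computation with unrestricted update rules. They do not say which tasks a small trained network will learn. Two questions within the model also remain open. For vertex outputs on dense graphs we prove a gap of only $\sqrt\Delta/n^{o(1)}$, and we do not know whether $\Delta/n^{o(1)}$ always holds. We also do not know whether the exponent $O(T)$ in Theorem~\ref{thm:threshold} must grow with $T$. In particular, an edge protocol with a growing number of rounds might need super-polynomial node depth at every constant memory.

\begin{thebibliography}{99}

\bibitem[Alon and Yahav(2021)]{alon} U.~Alon and E.~Yahav. On the bottleneck of graph neural networks and its practical implications. In \emph{ICLR}, 2021.

\bibitem[Battaglia et~al.(2018)]{battaglia} P.~W. Battaglia et~al. Relational inductive biases, deep learning, and graph networks. arXiv:1806.01261, 2018.

\bibitem[Ben~Basat et~al.(2025)]{benbasat} R.~Ben~Basat, K.~Censor-Hillel, Y.-J. Chang, W.~Han, D.~Leitersdorf, and G.~Schwartzman. Bounded memory in distributed networks. In \emph{SPAA}, 2025. arXiv:2506.11644.

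\bibitem[Buhrman et~al.(2014)]{buhrman} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: catalytic space. In \emph{STOC}, 2014.

\bibitem[Chen et~al.(2019)]{chen} Z.~Chen, L.~Li, and J.~Bruna. Supervised community detection with line graph neural networks. In \emph{ICLR}, 2019.

\bibitem[Cook and Mertz(2024)]{cookmertz} J.~Cook and I.~Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In \emph{STOC}, 2024.

\bibitem[Drucker et~al.(2014)]{drucker} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the congested clique model. In \emph{PODC}, 2014.

\bibitem[Gilmer et~al.(2017)]{gilmer} J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.

\bibitem[Goldreich(2025)]{goldreich} O.~Goldreich. On the Cook--Mertz tree evaluation procedure. In \emph{Computational Complexity and Local Algorithms}, pages 102--112. Springer, 2025. See also his note \emph{Solving tree evaluation in $o(\log n\cdot\log\log n)$ space}.

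\bibitem[Hakimi(1965)]{hakimi} S.~L. Hakimi. On the degrees of the vertices of a directed graph. \emph{Journal of the Franklin Institute}, 279(4):290--308, 1965.

\bibitem[Korhonen and Suomela(2018)]{korhonen} J.~H. Korhonen and J.~Suomela. Towards a complexity theory for the congested clique. In \emph{SPAA}, 2018. arXiv:1705.03284.

\bibitem[Loukas(2020)]{loukas} A.~Loukas. What graph neural networks cannot learn: depth vs width. In \emph{ICLR}, 2020.

\bibitem[Marcoccia(2026)]{marcoccia} F.~Marcoccia. Escaping oversquashing: addressable and support-aware global memory for message passing networks. arXiv:2608.02709, 2026.

\bibitem[Miltersen et~al.(1998)]{miltersen} P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson. On data structures and asymmetric communication complexity. \emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem[Rohatgi et~al.(2024)]{rohatgi} D.~Rohatgi, T.~Marwah, Z.~C. Lipton, J.~Lu, A.~Moitra, and A.~Risteski. Towards characterizing the value of edge embeddings in graph neural networks. arXiv:2410.09867, 2024.

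\bibitem[Shannon(1949)]{shannon} C.~E. Shannon. The synthesis of two-terminal switching circuits. \emph{Bell System Technical Journal}, 28(1):59--98, 1949.

\bibitem[Valiant(1977)]{valiant} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS}, 1977.

\bibitem[Xu et~al.(2019)]{xu} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{lemma}\label{lem:paths}
Every graph has a subgraph $H$ that contains $q>(\alpha-2)|V(H)|/3$ edge-disjoint paths with three edges each.
\end{lemma}

\begin{proof}
By \eqref{eq:hakimi}, some subgraph $H$ has more than $(\alpha-1)|V(H)|$ edges. Delete paths with three edges from $H$ until none is left. Every remaining component is a single vertex, a star or a triangle, so at most $|V(H)|$ edges remain.
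\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Assume $\alpha\ge3$, and take $H$ and $q$ from Lemma~\ref{lem:paths}. Color $V(H)$ red and blue uniformly at random. Call one of the $q$ paths \emph{good} if its first two vertices have one color and its last two have the other. This has probability $1/8$, so we can fix a coloring with $q'\ge q/8$ good paths.

For $x,y\in\bits^{q'}$, let $I_{x,y}$ place $x$ on the red end edges of the good paths, $y$ on their blue end edges, and zero elsewhere. Consider the edge layer in which the middle edge of each good path computes the parity of its two end edges, all other edges compute zero, and each vertex outputs the OR of its edges. All outputs are zero on $I_{x,y}$ exactly when $x=y$.

Take a simulation with $T$ rounds and $B$ bits. Suppose that $V(H)$ has the same transcript on $I_{x,x}$ and $I_{y,y}$ for some $x\ne y$. Vertices outside $H$ see only zero inputs, so by induction on the round the two runs agree at every vertex. On $I_{x,y}$, red vertices see the same inputs as on $I_{x,x}$, and blue vertices see the same inputs as on $I_{y,y}$. By induction again, the run on $I_{x,y}$ agrees with the other two. So all its outputs are zero, a contradiction. Hence $q'\le TB|V(H)|$, which gives $\alpha<24TB+2\le26TB$.
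\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:size}]
Let $\pi(D)$ be the number of ports in $\Gamma(D)$, counted over all levels. Every center has a port, so there are at most $2\pi(D)$ vertices. For $y>0$ define
\[\theta(y)=\sum_{i\ge0}\max\{0,\ \log(5y)-ib\}.\]
This function is nonnegative and nondecreasing, and $\theta(y)=\log(5y)+\theta(2y/\beta)$ for $y\ge1$. We show by induction on $D$ that $\pi(D)\le D\,2^{\theta(y)}$, where $y=D/(\beta R)$.

For terminal graphs $\pi(D)=D$. Otherwise $y>1$, so $h\le2y$. The centers of the relays and helpers have total degree
\[r(\beta+h)+hr\ \le\ 2D+2\cdot\frac{2D}{\beta}\cdot2y\ \le\ (2+2y)D.\]
By \eqref{eq:shrink} and the induction hypothesis,
\[\pi(D)\le D+(2+2y)D\,2^{\theta(2y/\beta)}\le5yD\,2^{\theta(2y/\beta)}=D\,2^{\theta(y)}.\]
Finally, $\log(5y)+b=\log(5D/(2R))$, so
\[\theta(y)\le\int_{-1}^\infty\max\{0,\ \log(5y)-sb\}\,ds=\frac{c^2}{2b}.\qedhere\]
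\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
By \citet[Proposition 3]{rohatgi}, an edge protocol with $T$ rounds and $B$ bits is simulated by a node protocol with $T+1$ rounds and $O(\Delta B)$ bits. Hence $W:=W(G)=O(\Delta)$.

Apply \eqref{eq:master} and Lemma~\ref{lem:dense} with $B=W$ and $T\le W$. Since $2m/\Delta\le n$,
\[\log\Delta\le\log\max\{1872\,W^5,\ 4\log n\}+\sqrt{2\log(12W)\log n}.\]
As $W=O(n)$, the right side is $O(\sqrt{\log(2W)\log n})$. This is the lower bound.

For the matching example, first let $\Delta\le\sqrt n/2$, so that $\log(n/(2\Delta))\ge\frac12\log n$. Use Part 2 of Theorem~\ref{thm:main} with $\beta=2^{2+\lceil\log^2\Delta/\log n\rceil}$. Every edge layer is then simulated with $O(1)$ rounds and $O(\beta)$ bits. If $\Delta>\sqrt n/2$, then $\log\Delta=O(\log^2\Delta/\log n)$, and the star suffices because $W=O(\Delta)$. The two consequences follow directly from these bounds.
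\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edge}]
Take $H$ and $q$ from Lemma~\ref{lem:paths}. Place arbitrary bits on the first edges of the $q$ paths and zero elsewhere. Consider the edge layer in which each middle edge copies the first edge of its path. If a node protocol reproduces this layer, then the final states of $V(H)$ determine all $q$ bits. So $q\le B|V(H)|$, and $\alpha<3B+2\le5B$.

After an edge layer has been reproduced, each vertex can decode the states of all its edges and apply its readout in one more round. Thus $\gap_B(G)\le T+1$, and Part 1 of Theorem~\ref{thm:main} gives the bound.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:quadratic}}\label{app:quadratic}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}, Part 1]
Orient $G$ with out-degrees at most $\alpha$. The tail of each edge stores four $B$-bit cells for that edge: its current state, its next state, and one scratch cell for each endpoint. Both endpoints can read all four. Each vertex has one further cell, its \emph{display}. This uses at most $(4\alpha+1)B$ bits per vertex. A vertex can write to a cell of an incident edge in two rounds, by putting the value in its display and letting the tail copy it.

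Partition $E$ greedily into at most $2\Delta-1$ matchings. To simulate one edge round, process the matchings in turn. For all edges $e=\{u,v\}$ of the current matching in parallel, with $\deg u\le\deg v$, do the following. The vertex $u$ displays the current states of its edges one at a time. The vertex $v$ writes them into its own scratch cells, of which it has $\deg v$. After $O(\Delta)$ rounds, $v$ sees every argument of the rule at $e$. It evaluates the rule and writes the result into the next-state cell of $e$. Different edges of a matching use different displays and scratch cells, so they do not interfere.

After the last matching, the next states replace the current states. One edge round thus costs $O(\Delta^2)$ node rounds. At the end, each vertex applies its readout.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:threshold}}\label{app:threshold}

\begin{proof}[Proof of Lemma~\ref{lem:catalytic}]
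Let $\FF$ be the field with $2^k$ elements, with basis $\omega_1,\dots,\omega_k$ over $\FF_2$. View the workspace as $r+1$ registers with values in $\FF$. For every gate or input $\gamma$, register $X$ and constant $c\in\FF$, we construct a program $\Add(\gamma,X,c)$. It adds $c\,\gamma(I)$ to $X$ and restores the other registers, for all initial contents. The lemma is the case $c=\omega_1$.

If $\gamma$ is an input, at most $k$ instructions suffice. If $\gamma$ is a parity gate, concatenate the programs for its arguments.

Otherwise, write $\gamma=f((\gamma_{ij})_{i\le r,\,j\le b})$, where missing arguments are zero and need no program. Put $x_i=\sum_{j\le b}\gamma_{ij}(I)\,\omega_j$. Each $x_i$ lies in the span of $\omega_1,\dots,\omega_b$, which has $2^b$ elements, and it determines the bits $\gamma_{ij}(I)$. By interpolation, there is a polynomial $p$ over $\FF$, depending only on $f$ and of degree at most $2^b-1$ in each of its $r$ variables, with $p(x_1,\dots,x_r)=\gamma(I)$. Its total degree is at most $r(2^b-1)<2^k-1$. The sum $\sum_{\lambda\in\FF\setminus\{0\}}\lambda^s$ equals $1$ for $s=0$ and equals $0$ for $0<s<2^k-1$. Hence, for every $\tau\in\FF^r$,
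\begin{equation}\label{eq:cm}
\sum_{\lambda\in\FF\setminus\{0\}}p(\lambda\tau+x)=p(x).
\end{equation}
Let $X_1,\dots,X_r$ be the registers other than $X$, and let $\tau$ be their initial contents. For each nonzero $\lambda$ in turn, do the following.
\begin{enumerate}[itemsep=0pt]
\item Multiply each $X_i$ by $\lambda$.
\item Run $\Add(\gamma_{ij},X_i,\omega_j)$ for all $i$ and $j$. Now $X_i=\lambda\tau_i+x_i$.
\item Add $c\,p(X_1,\dots,X_r)$ to $X$, using $k$ instructions.
\item Repeat step 2, which undoes it in characteristic two. Then multiply each $X_i$ by $\lambda^{-1}$.
\end{enumerate}
The recursive calls use $X$ but restore it. Each pass restores $X_1,\dots,X_r$, and by \eqref{eq:cm} the passes together add $c\,\gamma(I)$ to $X$.

Multiplication by a nonzero constant is an invertible linear map on $\FF_2^k$. By Gaussian elimination it takes $O(k^2)$ instructions, each adding one bit to another. So the maximum length $L_h$ of a program at depth at most $h$ satisfies $L_0\le k$ and
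\[L_h\le\max\{F,\ 2^{k+1}rb\}\,L_{h-1}+O(2^krk^2).\]
Since $r,b,k\le2^k$, this gives $L_h\le(2^kF)^{O(h)}$ for $h\ge1$.
\end{proof}

\end{document}
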